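# Federated Compositional Deep AUC Maximization Below the Condition-Number Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional AUC maximization on $K$ devices is a nonconvex-strongly-concave minimax problem in which both levels of the composition are distributed. Zhang et al. (2023) find an $\epsilon$-stationary point with $O(1/(K\epsilon^4))$ samples per device and $O(\epsilon^{-3})$ communication rounds. Their proof requires identically distributed data, and their constants are polynomial in the condition number $\kappa$. Recent lower bounds show that $\kappa\epsilon^{-4}$ stochastic gradients are needed in general, even without composition. We show that this barrier disappears when the dual variable is a scalar, as it is in AUC maximization. For arbitrarily heterogeneous data, our algorithm has leading sample complexity $\tilde O(\kappa^{2/3}/(K\epsilon^4))$ per device and uses $\tilde O(\epsilon^{-2})$ rounds, with only logarithmic dependence on $\kappa$. Every sample is used once. For any dual dimension, a simpler algorithm has leading sample complexity $O(\kappa/(K\epsilon^4))$ and uses $O(\kappa\epsilon^{-2})$ rounds.

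## 1 Introduction

Federated learning trains one model on data that remain on separate devices. When one class is rare, the area under the ROC curve (AUC) is a better training target than accuracy. Its square-loss surrogate is a minimax problem with a single dual variable [2], and composing it with a cross-entropy gradient step improves the learned features [3].

Zhang et al. [1] brought this model to federated learning with the LocalSCGDAM algorithm. Their main theorem gives $O(1/(K\epsilon^4))$ samples per device and $O(\epsilon^{-3})$ rounds. The proof uses identical data distributions (see their Lemmas 3 and 8), and the hidden constants grow polynomially with $\kappa$.

Some dependence on $\kappa$ appears unavoidable. For non-compositional problems on one machine, the optimal leading stochastic cost is now known to be $\kappa\epsilon^{-4}$ [9, 10, 11]. However, the hard instances have many dual coordinates. This raises a question: **does the linear dependence on $\kappa$ persist when there is only one dual variable?**

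The difficulty is statistical. Every primal step moves the dual maximizer, and locating it again costs $\kappa$ times as many samples as a primal gradient. Bisection saves rounds but does not reduce this cost. We avoid most of these measurements by deducing where the maximizer *cannot* be from primal gradients alone.

Our contributions are as follows.

- For a scalar dual variable, we reduce the leading sample complexity to $\tilde O(\kappa^{2/3}/(K\epsilon^4))$ and the number of rounds to $\tilde O(\epsilon^{-2})$ (Theorem 2). To our knowledge, this sample bound is new even for one device and no composition.
- For any dual dimension, we obtain $O(\kappa/(K\epsilon^4))$ leading samples and $O(\kappa\epsilon^{-2})$ rounds (Theorem 1).
- Both results use the four assumptions of [1] and need no similarity between devices.

| Method | Setting | Samples per device (leading term) | Rounds |
|---|---|---|---|
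| LocalSCGDAM [1] | compositional, identical data | $\mathrm{poly}(\kappa)/(K\epsilon^4)$ | $\mathrm{poly}(\kappa)/\epsilon^3$ |
| CODA-Primal [4] | compositional, $K=1$ | $\kappa^4/\epsilon^4$ | – |
| FESS-GDA [7] | non-compositional | $\kappa^2/(K\epsilon^4)$ | $\kappa/\epsilon^2$ |
| Wu et al. [11] | non-compositional, $K=1$ | $\tilde\Theta(\kappa/\epsilon^4)$ | – |
| **Theorem 1** | compositional, any data | $\kappa/(K\epsilon^4)$ | $\kappa/\epsilon^2$ |
| **Theorem 2** | compositional, any data, scalar dual | $\tilde O(\kappa^{2/3}/(K\epsilon^4))$ | $\tilde O(1/\epsilon^2)$ |

## 2 Related Work

**Compositional and Federated Minimax Optimization.** Deng et al. [4] prove an $O(\kappa^4\epsilon^{-4})$ bound on one machine. Gao [5] obtains linear speedup over a decentralized network, and Zhang et al. [6] treat multi-level compositions. Shen et al. [7] study federated problems without composition. Variance-reduced $\epsilon^{-3}$ rates, discussed in [4], need smooth sample functions, which neither [1] nor we assume.

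**Dependence on the Condition Number.** SAPD+ [8] attains $O(\kappa\epsilon^{-4})$ without composition. Zhou [9] and Zhang, Wu and Yang [10] prove matching lower bounds for zero-respecting algorithms, and [10] asks whether such bounds hold in low dimension. Wu et al. [11] prove the tight bound $\tilde\Theta(\sqrt\kappa\epsilon^{-2}+\kappa\epsilon^{-4}+\kappa^2\epsilon^{-2})$ for randomized algorithms, uniformly over dimensions. For convex-concave problems, cutting planes are a known way to exploit a low-dimensional block [12].

**Borrowed Techniques.** Algorithm 1 adapts known tools: proximal subproblems [13, 8], stochastic extragradient [14], and coarse solves followed by one fine solve [11]. Estimating increments by sampling derivatives along a segment follows [15]. Confidence boosting by medians is standard [17]. The upper models in Algorithm 2 descend from Kelley's method [16]. The new step is to derive cuts in the dual variable from primal gradients.

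## 3 Preliminaries

### 3.1 Compositional Deep AUC Maximization

In the model of [3], $x$ collects the network weights and two auxiliary scalars. The inner function performs one gradient step on the cross-entropy loss. The outer function is the minimax AUC loss of [2], whose dual variable $y$ is a scalar. Like [1], we analyze the following generic problem.

### 3.2 Problem Setup

Device $k$ holds $g^{(k)}=\mathbb E[g^{(k)}(\cdot;\xi)]$, with values in $\mathbb R^{d_g}$, and $f^{(k)}=\mathbb E[f^{(k)}(\cdot,\cdot;\zeta)]$. Let $g$ and $f$ be their averages over $k$. The problem is
$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^{d_2}}F(x,y),\qquad F(x,y)=f(g(x),y).$$
The maximizer is denoted $y^*(x)$. The following assumptions, taken from [1], hold on every device and at every point.

**Assumption 1.** $\nabla_zf^{(k)}$ and $\nabla_yf^{(k)}$ are $L_f$-Lipschitz in $(z,y)$, and $\nabla g^{(k)}$ is $L_g$-Lipschitz.

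**Assumption 2.** $\mathbb E\|\nabla_zf^{(k)}(z,y;\zeta)\|^2\le C_f^2$ and $\mathbb E\|\nabla g^{(k)}(x;\xi)\|^2\le C_g^2$.

**Assumption 3.** The stochastic versions of $\nabla_zf^{(k)}$, $\nabla_yf^{(k)}$, $\nabla g^{(k)}$ and $g^{(k)}$ are unbiased, with variances at most $\sigma_f^2$, $\sigma_f^2$, $\sigma_{g'}^2$ and $\sigma_g^2$.

**Assumption 4.** $f^{(k)}(z,\cdot)$ is $\mu$-strongly concave.

A *sample* is one oracle call at one point with a fresh independent draw. A *round* is one broadcast and one reply from each device.

**Notation.** Let $\Delta\ge\Phi(x_0)-\inf\Phi+\mu\|y_0-y^*(x_0)\|^2$ be known, and put
$$\kappa=\frac{L_f}{\mu},\qquad \rho=C_g^2L_f+C_fL_g,\qquad \sigma^2=C_f^2\sigma_{g'}^2+\frac{\rho\sigma_f^2}{L_f}+\rho L_f\sigma_g^2,$$
$$T=\Big\lceil\frac{\rho\Delta}{\epsilon^2}+\log(2\kappa)\Big\rceil,\qquad V=\frac{\sigma^2}{\epsilon^2},\qquad G=\frac{C_fC_g}{\epsilon}.$$
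$O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(2+\kappa TG)$.

Except in Section 5, we use normalized units. Measure $x$ in units of $\epsilon/\rho$, both $y$ and $z$ in units of $\epsilon/\sqrt{\rho\mu}$, and $f$ in units of $\epsilon^2/\rho$. Then
$$\rho=\mu=\epsilon=1,\quad L_f=\kappa,\quad C_g^2\le1/\kappa,\quad\sigma^2=V,\quad C_fC_g=G,\quad\Delta\le T.$$
It suffices to reach $\mathbb E\|\nabla\Phi\|^2=O(1)$, since we may first divide $\epsilon$ by an absolute constant.

## 4 Methodology

**Estimators.** An estimator of size $n$ uses $n/K$ samples on each device, rounded up.

- The *value estimator* of $g(x)$ averages $g^{(k)}(x;\xi)$.
- The *increment estimator* of $g(x)-g(x')$ averages $\nabla g^{(k)}(x'+\lambda(x-x');\xi)(x-x')$. Each sample has its own uniform $\lambda\in[0,1]$.
- Given an estimate $z$ of $g(x)$, the *dual estimator* averages $\nabla_yf^{(k)}(z,y;\zeta)$.
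- The *primal estimator* averages $\nabla_zf^{(k)}(z,y;\zeta)$ into a vector $v$, broadcasts $v$, and averages $\nabla g^{(k)}(x;\xi)^\top v$.

All devices evaluate at the same points, so heterogeneity causes no drift.

**Any dual dimension.** For a center $c$ and $w=(x,y)$, let
$$H_c(w)=F(x,y)+\|x-c\|^2,\qquad W_c=(\nabla_xH_c,-\nabla_yH_c).$$
The routine $\mathrm{EG}(c,w_0,\tau)$ takes $N=\lceil1600\kappa\rceil$ steps
$$v_i=w_i-\eta\widehat W_c(w_i),\qquad w_{i+1}=w_i-\eta\widehat W_c(v_i),\qquad\eta=1/(8\kappa),$$
and returns the average of the $v_i$. The estimates $\widehat W_c$, with accuracy parameter $\tau$, are specified before Lemma 3. The routine $\mathrm{Restart}(c,w,D,\tau)$ calls EG with accuracies $D,D/2,\dots$, each time from the previous output, until the accuracy is at most $\tau$.

> **Algorithm 1**
> 1. For $t=0,\dots,T-1$, set $(x_{t+1},y_{t+1})=\mathrm{EG}(x_t,(x_t,y_t),1)$.
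> 2. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Return the $x$-part of $\mathrm{Restart}(x_t,(x_t,y_t),1,1/\kappa)$.

**Scalar dual variable.** The second algorithm measures dual gradients only between epochs of $m=\lceil14\kappa^{1/3}\rceil$ steps. Within an epoch it maintains a *ceiling*
$$U(x,y)=F(x,y)+e(y).$$
The gap $e$ is unknown. It vanishes near the initial dual maximizer and is nondecreasing away from it. The ceiling is built from expressions $q(y)+F(x,y)-F(x',y)$ with known $q$, so it can be evaluated by integrating primal gradients.

If no step lowers the ceiling, we find an interval of $y$ on which $\nabla_xF$ is small. Unless we are already near a stationary point, $y^*$ cannot enter this interval as $x$ moves locally. The monotonicity of $e$ tells us on which side $y^*$ lies. This lets us lower the ceiling on the other side, and descent resumes.

> **Algorithm 2** (the subroutines are defined in Appendix A.2)
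> 1. Repeat the following epoch until one is rejected, at most $\lfloor2T/m\rfloor+1$ times.
>    - Call the current point $x_0$. Measure $F(x_0,\cdot)$ near its maximizer, and initialize $U$ and a level $M_0$.
>    - For $t=0,\dots,m-1$: *sweep* $U(x_t,\cdot)$ and *close* the result under cuts. Then move by at most $1$ to a point $x_{t+1}$ with $U(x_{t+1},y)+|y|\le M_0-t-1$ on the grid.
>    - *Test* whether $\Phi$ has decreased. If so, continue from $x_m$. Otherwise reject the epoch.
> 2. For each iterate $x_i$ of the rejected epoch, run Restart with center $x_i$ and accuracy $1/m$, in parallel. Call the resulting $x$-part $\tilde x_i$.
> 3. Let $c$ be the $x_i$ minimizing $\|\tilde x_i-x_i\|$. Return the $x$-part of Restart with center $c$ and accuracy $1/\kappa$.

## 5 Theoretical Analysis

Sample counts below are expected values.

**Theorem 1.** Under Assumptions 1–4, for any $d_2$, Algorithm 1 returns $x$ with $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon^2$. It uses $O(\kappa T)$ rounds, and the number of samples per device is
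$$O\Big(\frac{\kappa TV}{K}+\kappa^2\Big(T+\frac VK\Big)\Big).$$

**Theorem 2.** Under Assumptions 1–4, let $d_2=1$ and $T\ge\kappa$. Algorithm 2 returns $x$ with $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon^2$. It uses $\tilde O(T)$ rounds, and the number of samples per device is
$$\tilde O\Big(\frac{\kappa^{2/3}TV}{K}+\kappa^2\Big(T+\frac VK\Big)\Big).$$

**Remark 1.** Both $T$ and $V$ scale as $\epsilon^{-2}$. With the other constants fixed, the leading term $\kappa^{2/3}/(K\epsilon^4)$ dominates once $\epsilon^2\lesssim\kappa^{-4/3}/K$. Hence, for fixed $\kappa$, the speedup is linear for up to order $\epsilon^{-2}$ devices. The communication period $O(1/(K\epsilon))$ of [1] allows order $\epsilon^{-1}$ devices.

**Remark 2.** Take $K=1$ and let $g$ be the identity. Then $\rho=L_f$, $\sigma=\sigma_f$, and $C_f$ enters only through logarithms. For small $\epsilon$, Theorem 2 is smaller than the lower bounds of [9, 10, 11] by a factor $\kappa^{1/3}$, up to logarithms, in the same fresh-sample model. There is no contradiction, because those bounds let $d_2$ grow. We place no restriction on $d_1$ or $d_g$.

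**Remark 3.** Algorithm 2 sends longer messages than LocalSCGDAM. In total, each device exchanges $\tilde O(\kappa^{2/3}T(d_1+d_g))$ numbers.

**Challenges.** The ceiling need not be concave, and the true curvature in $y$ may lie anywhere between $1$ and $\kappa$. One evaluation of the ceiling costs about $m^2V$ samples, so we can afford only a few. Lemma 6 summarizes the ceiling with $\tilde O(1)$ evaluations, and Lemmas 7–9 show that this summary suffices for descent. Balancing $m^2V$ against the amortized dual cost $\kappa V/m$ gives the exponent $2/3$.

## 6 Conclusion

With a scalar dual variable, federated compositional minimax optimization has a leading sample complexity sublinear in $\kappa$, and its round complexity depends on $\kappa$ only logarithmically. We do not know whether the exponent $2/3$ is optimal or whether the improvement extends to $d_2=2$. We do not claim that the round bound in Theorem 1 is optimal. The results are theoretical, and the constants have not been tuned.

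## References

[1] X. Zhang, Y. Zhang, T. Yang, R. Souvenir, H. Gao. Federated compositional deep AUC maximization. NeurIPS, 2023.

[2] Y. Ying, L. Wen, S. Lyu. Stochastic online AUC maximization. NeurIPS, 2016.

[3] Z. Yuan, Z. Guo, N. Chawla, T. Yang. Compositional training for end-to-end deep AUC maximization. ICLR, 2022.

[4] Y. Deng, F. Qiao, M. Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505.

[5] H. Gao. Achieving linear speedup in decentralized stochastic compositional minimax optimization. arXiv:2307.13430.

[6] X. Zhang, A. Payani, M. Lee, R. Souvenir, H. Gao. A federated stochastic multi-level compositional minimax algorithm for deep AUC maximization. ICML, 2024.

[7] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. AISTATS, 2024.

[8] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.

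[9] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[10] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[11] W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[12] E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.

[13] H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex–concave min–max optimization. Optimization Methods and Software, 2022.

[14] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[15] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[16] J. E. Kelley. The cutting-plane method for solving convex programs. J. SIAM, 1960.

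[17] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

## A Proof

### A.1 Estimators and Proximal Subproblems

**Lemma 1.** The map $\nabla_xF$ is bounded by $G$, is $1$-Lipschitz in $x$, and is $\sqrt\kappa$-Lipschitz in $y$. The map $\nabla_yF$ is $\sqrt\kappa$-Lipschitz in $x$ and $\kappa$-Lipschitz in $y$. Moreover, $y^*$ is $\sqrt\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$ is $(1+\kappa)$-Lipschitz, and $\Phi+\frac12\|\cdot\|^2$ is convex.

*Proof.* The claims about $F$ follow from the chain rule, because $C_g^2L_f+C_fL_g=1$ and $C_gL_f\le\sqrt\kappa$. Strong concavity gives the bound on $y^*$, and Danskin's theorem gives $\nabla\Phi$. Finally, $\Phi+\frac12\|\cdot\|^2$ is a maximum of convex functions. ∎

**Lemma 2.** At size $n$, the value and increment estimators are unbiased, with variances at most $V/(\kappa n)$ and $\|x-x'\|^2/(\kappa n)$. Given $z$, the primal and dual estimators have variances at most $V/n$ and $\kappa V/n$. Their biases are at most $\sqrt\kappa\|z-g(x)\|$ and $\kappa\|z-g(x)\|$.

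*Proof.* The increment estimator is unbiased by the fundamental theorem of calculus. Each of its samples has second moment at most $C_g^2\|x-x'\|^2$.

Let $\hat J$ be the averaged stochastic Jacobian. The centered primal estimator is
$$(\hat J-\nabla g(x))^\top v+\nabla g(x)^\top(v-\nabla_zf(z,y)).$$
The two terms are uncorrelated, and $\mathbb E\|v\|^2\le C_f^2$. The variance is therefore at most $(C_f^2\sigma_{g'}^2+C_g^2\sigma_f^2)/n\le V/n$. The other claims follow from independence, the definition of $\sigma^2$, and Assumption 1. ∎

Fix a center $c$. The function $H_c$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$, and $W_c$ is $4\kappa$-Lipschitz. Let $\hat w=(\hat x,\hat y)$ be the saddle point. Put $\Phi_c=\Phi+\|\cdot-c\|^2$ and $\Gamma(w)=\Phi_c(x)-H_c(\hat x,y)$. Inserting $H_c(x,\hat y)$ and $H_c(\hat w)$ gives
$$\Gamma(w)\ge\tfrac12\|w-\hat w\|^2+\tfrac12\|y^*(x)-\hat y\|^2,\qquad\Gamma(w)\ge\Phi_c(x)-\min\Phi_c.\tag{1}$$

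The routine $\mathrm{EG}(c,w_0,\tau)$ first estimates $g$ at the $x$-part $x'$ of $w_0$, with size $8\kappa V/\tau$. At each query $(x,y)$, it obtains $z$ by adding an increment estimate of size $8\kappa\|x-x'\|^2/\tau$. It then uses primal and dual estimators of size $2V/\tau$.

By Lemma 2, $\mathbb E\|z-g(x)\|^2\le\tau/(2\kappa^2)$. The error of $\widehat W_c$ is thus $a+n$, where $\mathbb E\|a\|^2\le\tau$, $\mathbb E\|n\|^2\le\kappa\tau$, and $n$ has conditional mean zero.

**Lemma 3.** Let $D=\mathbb E\|w_0-\hat w\|^2$. The output $\bar w$ of EG satisfies $\mathbb E\Gamma(\bar w)\le D/100+O(\tau)$. EG uses $O(\kappa)$ rounds and $O(\kappa V/\tau+\kappa K+\kappa^2(1+D/\tau))$ expected samples over all devices.

*Proof.* Let $e_i$ and $e_i'=a_i+n_i$ be the errors at $w_i$ and $v_i$. For every $w=(x,y)$,
$$2\eta\langle\widehat W_c(v_i),v_i-w\rangle=\|w_i-w\|^2-\|w_{i+1}-w\|^2+\|w_{i+1}-v_i\|^2-\|v_i-w_i\|^2.$$
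Also $\|w_{i+1}-v_i\|^2\le\frac12\|v_i-w_i\|^2+2\eta^2\|e_i'-e_i\|^2$. Put $b_i=\|a_i\|^2+\eta\|e_i'-e_i\|^2$, so that $\mathbb Eb_i=O(\tau)$. Strong convexity-concavity and Young's inequality give
$$H_c(v_i^x,y)-H_c(x,v_i^y)+\tfrac14\|v_i-w\|^2\le\frac{\|w_i-w\|^2-\|w_{i+1}-w\|^2}{2\eta}+b_i-\langle n_i,v_i-w\rangle.\tag{2}$$

Average (2) over $i$ with $w=(\hat x,y^*(\bar x))$. The left side is at least $\Gamma=\Gamma(\bar w)$, and $\|w-\hat w\|^2\le2\Gamma$ by (1). Let $\bar n$ be the average of the $n_i$. The terms $\langle n_i,v_i-\hat w\rangle$ have mean zero, and
$$\langle\bar n,w-\hat w\rangle\le2\|\bar n\|^2+\Gamma/4,\qquad \mathbb E\|\bar n\|^2\le\tau.$$
Since $\eta N\ge200$, we obtain
$$\mathbb E\Gamma\le\frac{2D+4\mathbb E\Gamma}{400}+\frac{\mathbb E\Gamma}4+O(\tau),$$
which proves the first claim.

Next take $w=\hat w$ in (2) and form partial sums. Each $\mathbb E\|w_i-\hat w\|^2$, and the average of the $\mathbb E\|v_i-\hat w\|^2$, is $O(D+\tau)$. This bounds the total size of the increment estimators. ∎

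**Lemma 4.** Suppose $\mathbb E\|w-\hat w\|^2=O(D)$ and $\tau\le D$. Put $J=\log(2D/\tau)$. Then $\mathrm{Restart}(c,w,D,\tau)$ achieves $\mathbb E\Gamma=O(\tau)$, using $O(\kappa J)$ rounds and $O(\kappa V/\tau+(\kappa K+\kappa^2)J)$ expected samples in total. For $\tau=1/\kappa$, its output satisfies
$$\mathbb E\|\nabla\Phi(x)\|^2=O(1+\mathbb E\|c-\hat x\|^2).$$

*Proof.* By Lemma 3 and (1), a call with accuracy $\tau'$ divides the expected squared distance by $50$ and adds $O(\tau')$. Induction gives the accuracy, and summation gives the costs.

Since $\Phi_c$ is $(\kappa+3)$-smooth, $\|\nabla\Phi_c(x)\|^2\le8\kappa\Gamma$. The last claim follows from $\nabla\Phi(x)=\nabla\Phi_c(x)-2(x-c)$ and $\|x-\hat x\|^2\le2\Gamma$. ∎

### A.2 One Epoch of Algorithm 2

Let $d_2=1$. Lemma 9 fixes an absolute constant $A\ge100$ and an absolute integer $r\ge9$. Call $x$ **good** if $\|\nabla\Phi(x+u)\|\le2A+2$ for some $\|u\|\le1$.

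At the start $x_0$ of an epoch, use Lemma 5(a) to shift $y$ so that $|\partial_yF(x_0,0)|\le1$. Subtract a constant so that $F(x_0,0)=0$. Set
$$R=r+1+\lceil m\sqrt\kappa\rceil,\qquad L=\lceil2+m\sqrt\kappa+\kappa R\rceil,\qquad h=1/L.$$
Whenever $\|x-x_0\|\le m$, Lemma 1 gives $|y^*(x)|<R$ and $|\partial_yF(x,y)|+1\le L$ on $[-R,R]$.

The *grid* is $h\mathbb Z\cap[-R,R]$, and $Z$ is its part in $[-r,r]$. The functions $e,\tilde e,U,P,p,\theta,\omega$ below are defined on the grid. We call $-r,0,r$ the *special points*.

**Lemma 5.** Let $x_0,\dots,x_t$, with $t\le m$, have consecutive distances at most $1$. After one initial expense of $\tilde O(\kappa V+K)$ samples, each measurement below takes $\tilde O(1)$ rounds. Its failure probability can be any inverse polynomial in $2+\kappa TG$. Costs count samples over all devices.

(a) Given $x$ and an interval of length $\mathrm{poly}(\kappa,T)$ containing $y^*(x)$, find $y$ in it with $|\partial_yF(x,y)|\le1$. The cost is $\tilde O(\kappa V+K)$.

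(b) Estimate $F(x_0,\cdot)$ within $1/4$ on $Z$, or within $(1+|y|)/4$ at one $y\in[-R,R]$. The cost is $\tilde O(\kappa V+K\kappa R)$.

(c) For one $y$, estimate $F(x_t,y)-F(x_i,y)$ and $\nabla_xF(x_i,y)$ within $1/4$ for all $i\le t$. The cost is $\tilde O(m^2(V+K)+m^6)$.

(d) Given a grid point $y_c$ and an absolute constant $c_0>0$, estimate $\nabla_xF(x_t,y)$ within $c_0(1+(y-y_c)^2)$ on the grid, and within $1$ at the special points. The cost is $\tilde O(\sqrt\kappa(V+K)+m^4)$.

*Proof.* We use the median trick. Take $O(\log(1/\delta))$ independent estimates, each within $\alpha$ of the target with probability $3/4$. With probability $1-\delta$, the one with the smallest median distance to the others is within $3\alpha$. Below, $\alpha$ is a sufficiently small absolute constant.

The initial expense estimates $g(x_0)$ within $\alpha/\kappa$. For any $x$ within $m$ of $x_0$, a further $\tilde O(m^4+K)$ samples estimate $g(x)-g(x_0)$ within $\alpha/(m\sqrt\kappa)$. The primal bias at $x$ is then $O(\alpha/m)$, because $m=O(\sqrt\kappa)$.

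(a) Estimate $g(x)$ within $\alpha/\kappa$. Bisect using slopes accurate to $1/4$, and stop when an estimate has magnitude at most $1/2$. Until then all signs are correct. By $\kappa$-smoothness, the search stops once the interval has length $1/(4\kappa)$.

(b) Use Riemann sums of dual estimates from $0$ to $y$, with spacing at most $\alpha/\kappa$. The quadrature error and the bias are $O(\alpha|y|)$. Spreading $n$ samples evenly over an interval of length $\ell$ gives each partial sum variance $O(\ell^2\kappa V/n)$. So $n=O(\kappa V)$ suffices, with at least $K$ samples at each of the $O(\kappa R)$ nodes. On $Z$, take medians and a union bound.

(c) Split each segment $[x_i,x_{i+1}]$ into $\lceil m/\alpha\rceil$ parts. At each of the $O(m^2)$ nodes, estimate $g$ as above and take a primal estimate of variance at most $\alpha$. Every Riemann sum along the path then has quadrature error, bias and variance $O(\alpha)$. Apply the median trick for each $i$.

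(d) On $|y-y_c|\le1$, use nodes with spacing $\alpha/\sqrt\kappa$. On each ring $2^{j-1}<|y-y_c|\le2^j$, use spacing $\alpha4^j/\sqrt\kappa$, with at least one node on each side. Add the special points. There are $O(\sqrt\kappa+\log R)$ nodes. Estimate each gradient within $\alpha$ and use the nearest node. Lemma 1 bounds the interpolation error. ∎

For the rest of this subsection, assume that all measurements succeed.

**The ceiling.** Call a function *V-shaped* if it vanishes on $Z$, is nondecreasing on $[-r,R]$, and is nonincreasing on $[-R,r]$. Let $\hat F$ be the estimate from Lemma 5(b). Initialize
$$M_0=1+\max_{y\in Z}(\hat F(y)+|y|),\qquad e(y)=\begin{cases}0,&y\in Z,\\M_0-|y|-F(x_0,y),&y\notin Z.\end{cases}$$
Since $|y^*(x_0)|\le1$, strong concavity shows that $e$ is V-shaped and that $M_0\le\Phi(x_0)+3$. With $U=F+e$, the following invariant holds at $t=0$:
$$e\text{ is V-shaped, and }U(x_t,y)+|y|\le M_0-t\text{ on the grid.}\tag{I}$$

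A *right cut* $(x',b,q)$ consists of a point $x'$, a grid point $b\ge-r$, and a known function $q$. Applying it replaces $e(y)$ by $\min\{e(y),q(y)-F(x',y)\}$ for $y>b$. The cut is *valid for $e$* if $q-F(x',\cdot)$ is nondecreasing on $[b,R]$ and is at least $e(b)$ at $b$.

A valid cut preserves the V-shape, and it is also valid for every smaller V-shaped function. Left cuts, and all constructions on the left, are mirror images.

Our cuts have $x'=x_i+u$ with $\|u\|\le1$. By Lemma 1,
$$|F(x_i+u,y)-F(x_i,y)-\langle\nabla_xF(x_i,y),u\rangle|\le1/2.\tag{3}$$
Outside $Z$, $U(x_t,y)$ is a minimum of expressions $q(y)+F(x_t,y)-F(x',y)$. On $Z$ it equals $F(x_t,y)$. Therefore one call to Lemma 5(c), together with $\hat F$, *evaluates* $U(x_t,y)$ within $1$.

Fix a step at which (I) holds, and write $x=x_t$ and $M=M_0-t$. A *profile* is a pair of known functions $P,\omega$, with *depth* $\theta(y)=M-P(y)-|y|$, such that:

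- **(P1)** Some V-shaped $\tilde e\ge e$ satisfies $|P-F(x,\cdot)-\tilde e|\le\omega$.
- **(P2)** $\theta\ge-22$ and $2\le\omega\le43+\theta/10$, with $\omega=2$ at the special points.

**The sweep.** For $y\ge0$, let $\hat u(y)$ be an evaluation of $U(x,y)+y$. Start with $b=0$ and $s=L$, and repeat until $b=R$:

1. Put $v=\hat u(b)+1$ and $\delta=20+(M-v)/21$. Apply the cut $(x,b,q)$ with $q(y)=v+s(y-b)-y$.
2. The next *stop* is $r$ if $b<r$, and $R$ otherwise. Let $c$ be the last grid point up to this stop with $s(c-b)\le\delta$.
3. If $\hat u(c)\ge v-\delta$, put $b'=c$. Otherwise bisect $[b,c]$ to find $b'$ with $\hat u(b')\ge v-\delta>\hat u(b'+h)$.
4. Set $P=q$ on $(b,b']$ and $v'=\hat u(b')+1$. Continue from $b'$ with slope
$$s'=\min\Big\{s,\ \max\Big\{0,\frac{v'-v+2}{b'-b}\Big\}\Big\}.$$

Sweep the left side in the same way, and set $\omega=43+\theta/10$. At the special points, instead let $P$ be a direct evaluation of $U$ and set $\omega=2$.

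**Lemma 6.** The sweep preserves (I), produces a profile, and uses $\tilde O(1)$ evaluations.

*Proof.* We have $v\le M+2$, so $\delta>19$. Moving one grid point to the right lowers $U(x,y)+y$ by at most $1$. Hence $b'>b$, and a bisection step has $v'\le v-\delta+4$.

By induction, $s\ge\partial_yF(x,b)+1$. Indeed, monotonicity of $e$ gives
$$F(x,b')-F(x,b)+b'-b\le v'-v+2,$$
and concavity bounds the derivative at $b'$ by the secant slope. So every cut is valid.

Let $e$ now denote the gap after the sweep. Put $\tilde e(0)=0$, and $\tilde e=\min\{q-F(x,\cdot),e(b')\}$ on $(b,b']$. On this interval, $\tilde e$ is nondecreasing, dominates $e$, and lies between $e(b)$ and $e(b')$. Because $r$ is a stop, $\tilde e$ is V-shaped. Moreover,
$$0\le q-F(x,\cdot)-\tilde e\le q(b')-U(x,b')\le2\delta+1.$$
Also $\theta\ge M-v-\delta=\frac{20}{21}(M-v)-20$. This yields $\theta\ge-22$ and $2\delta+1\le43+\theta/10$. The special points satisfy (P1) and (P2) directly.

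It remains to count steps. Since $U\ge F$, we have $19<\delta\le\mathrm{poly}(\kappa,G)$. No step more than doubles $\delta$. Apart from the two steps ending at stops, there are three kinds.

- *Steps with $b'=c$ and $s'\le s/2$.* Here $s(c-b)>\delta-1$, so $s\ge18/R$. There are $O(\log(LR))$ such steps.
- *Steps with $b'=c$ and $s'>s/2$.* Then $v'-v>(\delta-1)/2-2\ge\delta/3$, so $\delta$ is multiplied by at most $62/63$.
- *Bisection steps.* These set $s'=0$ and multiply $\delta$ by at least $1.03$.

Only the third kind and stop steps can follow a bisection step. Once $s=0$, a stop step has $v'\le v+2$, so it lowers $\delta$ by less than $1$. The bounds on $\delta$ therefore allow only $\tilde O(1)$ steps of each kind. Each step uses $O(\log(LR))$ evaluations. ∎

**Closing the profile.** Let $\mathcal U$ be either $\{0\}$ or the unit ball. In the second case, suppose we have a table $p$ with $\|p(y)-\nabla_xF(x,y)\|\le\omega(y)-1/2$. For $u\in\mathcal U$, put
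$$\overline P_u=P+\langle p,u\rangle+2\omega,\qquad\underline P_u=P+\langle p,u\rangle-2\omega.$$
By (P1) and (3),
$$\underline P_u\le F(x+u,\cdot)+\tilde e\le\overline P_u.\tag{4}$$

Call a grid point $y$ *stuck* if $\theta(y)+\|p(y)\|\le A$. The following cuts and their mirror images are *admissible*, for every $u\in\mathcal U$.

- **Concavity cut.** For grid points $-r\le a<b$, this is the cut $(x+u,b,q)$ with
$$q(y)=\overline P_u(b)+\frac{\overline P_u(b)-\underline P_u(a)}{b-a}(y-b)-\frac{(y-a)(y-b)}2.$$
- **Wall cut** (only when $\mathcal U$ is the ball). Let $-r\le b^-<b\le b^+$ be grid points. Suppose $b$ and all grid points strictly between $b^-$ and $b^+$ are stuck. Suppose also that $b^+=R$, or that $\underline P_{u_0}(b)>\overline P_{u_0}(b^+)$ for some $u_0\in\mathcal U$. The cut is $(x+u,b^-,q)$ with the constant $q=\overline P_u(b^-)$.

When applying such a cut, we also replace $P$ by $\min\{P,q-\langle p,u\rangle\}$ on the affected side. The function $\omega$ stays fixed. To *close* the profile, apply admissible cuts as long as one lowers $P$ somewhere by more than $1$. This uses no samples and no communication.

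**Lemma 7.** If $x$ is not good, closing preserves (I), (P1) and (P2), and ends after $\mathrm{poly}(\kappa,G)$ cuts.

*Proof.* We show that admissible cuts are valid for $\tilde e$, and hence for $e$. The condition at the starting point of a cut follows from (4). It remains to check monotonicity.

For a concavity cut, (4) and monotonicity of $\tilde e$ give
$$F(x+u,b)-F(x+u,a)\le\overline P_u(b)-\underline P_u(a).$$
Strong concavity then gives $\partial_yF(x+u,y)\le q'(y)$ for $y\ge b$.

For a wall cut, a stuck point has $\|\nabla_xF(x,y)\|\le2A$ by (P2). Every real $y\in[b^-,b^+]$ is within $h$ of a stuck point. Hence $\|\nabla_xF(x+u,y)\|\le2A+2$ for these $y$ and all $u\in\mathcal U$. Since $x$ is not good, $y^*(x+u)$ never lies in $[b^-,b^+]$.

If $b^+=R$, then $y^*(x)<b^+$. Otherwise (4) gives $F(x+u_0,b)>F(x+u_0,b^+)$, so $y^*(x+u_0)<b^+$. The ball is connected and $y^*$ is continuous, so $y^*(x+u)<b^-$ for *every* $u\in\mathcal U$. Thus $F(x+u,\cdot)$ decreases on $[b^-,R]$, as required.

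Apply each cut to $\tilde e$ as well. Then (P1) persists by (3), because taking minima preserves pointwise error bounds. (P2) persists because $\theta$ only increases. Termination follows from $P\ge F(x,\cdot)-\omega$ on a grid of polynomial size. ∎

A closed profile satisfies an approximate Jensen inequality.

**Lemma 8.** Let the profile be closed. Let $\pi$ be a distribution on the grid, and let $\pi'$ be the distribution on two adjacent grid points with the same mean. For every $u\in\mathcal U$,
$$0.8\,\mathbb E_{\pi'}\theta+\langle\mathbb E_\pi p-\mathbb E_{\pi'}p,u\rangle+\tfrac18\mathrm{Var}(\pi)\le1.2\,\mathbb E_\pi\theta+191.\tag{5}$$

*Proof.* Put $P^-=\underline P_u+y^2/4$ and $P^+=\overline P_u+y^2/4$. Take grid points $a<b<c$, and write $b=\lambda a+(1-\lambda)c$. We claim that
$$\lambda P^-(a)+(1-\lambda)P^-(c)\le P^+(b)+16.\tag{6}$$

Suppose first that $a\ge-r$. Closedness gives $\underline P_u(c)\le q(c)$ for the concavity cut at $a,b$. This rearranges to
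$$\lambda\underline P_u(a)+(1-\lambda)\underline P_u(c)+\tfrac12(b-a)(c-b)\le\overline P_u(b).$$
Since $\lambda a^2+(1-\lambda)c^2-b^2=(b-a)(c-b)$, (6) holds even without the $16$. The case $c\le r$ is symmetric. Consequently, the least concave majorants $S_1$ and $S_2$ of $P^-$ on $[-R,r]$ and $[-r,R]$ are at most $P^+$ on the grid.

Now suppose $a<-r$ and $c>r$. Let $\ell$ be the line agreeing with $P^-$ at $a$ and $c$. Put $Q_i=S_i-\ell$ and $Q=F(x+u,\cdot)+y^2/4-\ell$. Then $Q_1(a)\ge0$ and $Q_2(c)\ge0$. At each special point, $Q$, $Q_1$ and $Q_2$ differ pairwise by at most $4\omega=8$.

Assume for contradiction that some $Q_i(0)<-16$. Then both are below $-8$. Concavity and $Q_2(c)\ge0$ give $Q_2(-r)\le Q_2(0)$, so $Q_1(-r)<0$. Concavity and $Q_1(a)\ge0$ then give $Q_1(0)\le Q_1(-r)$. Hence $Q(0)\le Q(-r)+16$, and symmetrically $Q(0)\le Q(r)+16$. But $Q$ is $\frac12$-strongly concave, so
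$$2Q(0)-Q(r)-Q(-r)\ge r^2/2>32,$$
a contradiction. Therefore $Q_1\ge-16$ on $[a,0]$ and $Q_2\ge-16$ on $[0,c]$, which proves (6).

By (6), the least concave majorant of $P^-$ on the whole grid is at most $P^++16$ at grid points. It is linear between them, so Jensen's inequality gives
$$\mathbb E_\pi\underline P_u+\tfrac14\mathrm{Var}(\pi)\le\mathbb E_{\pi'}\overline P_u+17.$$
Substitute $P=M-\theta-|y|$ and $2\omega\le86+\theta/5$. Finally, use
$$\mathbb E_\pi|y|-\mathbb E_{\pi'}|y|\le\sqrt{\mathrm{Var}(\pi)}\le\mathrm{Var}(\pi)/8+2.\qquad∎$$

**One step.** After the sweep, close the profile with $\mathcal U=\{0\}$, and let $y_c$ minimize $\theta$. Applying (5) to the uniform distribution on $\{y,y_c\}$ gives
$$(y-y_c)^2=O(\theta(y)+23).\tag{7}$$
This remains true when $\theta$ later increases.

Away from the special points, reset $\omega=43+\theta/10$. This only enlarges $\omega$. By (7), Lemma 5(d) supplies a table $p$ with error at most $\omega-1/2$. Close again, now with $\mathcal U$ the unit ball. Finally, set $x_{t+1}=x+u$ for any $u\in\mathcal U$ with
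$$\overline P_u(y)+|y|\le M-1\quad\text{on the grid.}\tag{8}$$

**Lemma 9.** For suitable absolute constants $A$ and $r$, if $x$ is not good, then (8) has a solution, and (I) holds at $t+1$.

*Proof.* The second claim follows from (4), (8) and $e\le\tilde e$. In the rest of the proof, implicit constants do not depend on $A$ or $r$.

Suppose (8) has no solution. By the minimax theorem, some distribution $\pi$ satisfies $\mathbb E_\pi[M-\theta+2\omega]-\|\mathbb E_\pi p\|>M-1$. By (P2),
$$0.8\,\mathbb E_\pi\theta+\|\mathbb E_\pi p\|<87.$$
Apply (5) with $u$ directed along $\mathbb E_\pi p-\mathbb E_{\pi'}p$. Since $\theta\ge-22$, both $\mathbb E_{\pi'}\theta$ and $\|\mathbb E_{\pi'}p\|$ are $O(1)$. So are $\mathbb E_{\pi'}\omega$ and $\|\mathbb E_{\pi'}\nabla_xF(x,\cdot)\|$.

True gradients at adjacent grid points differ by at most $1$. Hence the atom $b$ of $\pi'$ with smaller depth satisfies
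$$\theta(b)+\|p(b)\|=O(1).$$
For large $A$, the point $b$ is stuck. By symmetry, assume $b\ge0$.

By (7), all stuck points lie in an interval of length $O(\sqrt A)$. Choose $r\ge9$ larger than this length plus $2$. Let $b^-$ be the nearest non-stuck grid point to the left of $b$; then $b^-\ge-r$. Let $b^+$ be the nearest one to the right, or $R$ if there is none.

For a non-stuck $y\in\{b^-,b^+\}$, direct a unit vector $u$ along $p(b)-p(y)$. For large $A$,
$$\begin{aligned}\underline P_u(b)-\overline P_u(y)&=\theta(y)-\theta(b)+|y|-|b|+\|p(b)-p(y)\|-2\omega(b)-2\omega(y)\\&\ge0.8A-O(\sqrt A)>1.\end{aligned}$$
With $y=b^+$, this shows that the wall cuts at $b^-$ are admissible; if $b^+=R$, they are admissible by definition. With $y=b^-$, it shows that one of them lowers $P(b)$ by more than $1$. This contradicts closedness. ∎

**The test.** Reject the epoch at once if a sweep or closing exceeds the bound in Lemma 6 or 7, or if (8) has no solution. Otherwise, use Lemma 5(a) to find $y'\in[-R,R]$ with $|\partial_yF(x_m,y')|\le1$.

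Let $\hat\Delta$ be the sum of the estimates of $F(x_m,y')-F(x_0,y')$ and $F(x_0,y')$ from Lemma 5. Both $\Phi(x_m)-F(x_m,y')$ and $\Phi(x_0)$ lie in $[0,1/2]$, so
$$|\hat\Delta-\Phi(x_m)+\Phi(x_0)|\le1+|y'|/4.\tag{9}$$
Accept the epoch if $\hat\Delta+1+|y'|/4\le-m/2$.

**Lemma 10.** An accepted epoch decreases $\Phi$ by at least $m/2$. A rejected epoch contains a good iterate.

*Proof.* The first claim follows from (9). For the second, suppose no iterate is good. Lemmas 6, 7 and 9 show that all $m$ steps are completed and that (I) holds at $t=m$.

Rounding $y^*(x_m)$ to the grid changes $F(x_m,y)+|y|$ by at most $1$. Also $|y'-y^*(x_m)|\le1$ and $e\ge0$. Therefore
$$\Phi(x_m)+|y'|\le M_0-m+2\le\Phi(x_0)-m+5.$$
By (9), $\hat\Delta+1+|y'|/4\le-m+7\le-m/2$, so the epoch is accepted. ∎

### A.3 Proofs of the Theorems

*Proof of Theorem 1.* Let $w_t=(x_t,y_t)$, and let $\hat w_t=(\hat x_t,\hat y_t)$ be the saddle point for center $x_t$. Put
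$$D_t=\|w_t-\hat w_t\|^2,\qquad E_t=\|w_{t+1}-\hat w_t\|^2,\qquad B_t=\|x_t-\hat x_t\|^2\le D_t.$$
Let $\Psi(c)=\min\Phi_c$, so that $\inf\Phi\le\Psi\le\Phi$. Then
$$\Psi(x_{t+1})\le\Phi(\hat x_t)+\|\hat x_t-x_{t+1}\|^2\le\Psi(x_t)-B_t+E_t.$$
Summing gives $\sum_tB_t\le T+\sum_tE_t$.

Strong monotonicity of $W_c$ gives $\|\hat w_{t+1}-\hat w_t\|\le2\|x_{t+1}-x_t\|$. Hence
$$D_{t+1}\le(3\sqrt{E_t}+2\sqrt{B_t})^2\le18E_t+8B_t.$$
Applying (1) at $(x_0,\hat y_0)$ gives $D_0\le4\Delta\le4T$. Lemma 3 and (1) give $\mathbb EE_t\le\mathbb ED_t/50+O(1)$. Together these yield
$$\sum_{t<T}\mathbb ED_t\le12T+26\sum_{t<T}\mathbb EE_t\le\frac{26}{50}\sum_{t<T}\mathbb ED_t+O(T).$$
So $\mathbb ED_t=O(1)$ for a uniform $t$, and Lemma 4 gives $\mathbb E\|\nabla\Phi(x)\|^2=O(1)$.

Summing the costs in Lemmas 3 and 4 gives $O(\kappa T)$ rounds and $O(\kappa TV+\kappa KT+\kappa^2(T+V))$ samples in total. Divide by $K$. ∎

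*Proof of Theorem 2.* If $G\le1$, every point is a solution, so assume $G>1$. There are polynomially many measurements. Choose their confidence so that all succeed with probability at least $1-G^{-2}$.

*Accuracy.* On this event, at most $2T/m$ epochs are accepted. By Lemma 10, the rejected epoch contains a good point $x_i$. Let $\hat x_i$ minimize $\Phi_{x_i}$. For the $u$ in the definition of a good point, $\|\nabla\Phi_{x_i}(x_i+u)\|\le2A+4$. Strong convexity gives $\|x_i-\hat x_i\|\le2A+5$.

In Steps 2 and 3, start each Restart at its center, paired with the dual origin of the last epoch. For any center $c$, we have $\|c-\hat x\|=\frac12\|\nabla\Phi(\hat x)\|\le G/2$ and $\hat y=y^*(\hat x)$. The dual origin moves by at most $R$ per epoch. Hence a known $D=\mathrm{poly}(\kappa,T,G)$ bounds every initial squared distance, even if a measurement has failed.

By Lemma 4 and (1), Step 2 gives
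$$\mathbb E\max_i\|\tilde x_i-\hat x_i\|^2\le\sum_iO(1/m)=O(1).$$
The selected center satisfies
$$\|c-\hat x\|\le\min_i\|x_i-\hat x_i\|+2\max_i\|\tilde x_i-\hat x_i\|.$$
So Lemma 4 gives $\mathbb E\|\nabla\Phi(x)\|^2=O(1)$ on the success event. The failure event contributes at most $G^2\cdot G^{-2}=1$, whatever point is returned.

*Cost.* Since $T\ge\kappa$, there are $O(T)$ steps and $O(T/m)$ epochs. By Lemmas 5 and 6, a step takes $\tilde O(1)$ rounds and
$$\tilde O\big((m^2+\sqrt\kappa)(V+K)+m^6\big)=\tilde O\big(\kappa^{2/3}(V+K)+\kappa^2\big)$$
samples. Each epoch adds $\tilde O(1)$ rounds and $\tilde O(\kappa V+Km\kappa^{3/2})$ samples. Steps 2 and 3 take $\tilde O(\kappa)$ rounds and $\tilde O(\kappa^2V+m(\kappa^2+\kappa K))$ samples.

The totals are $\tilde O(T)$ rounds and
$$\tilde O\big(\kappa^{2/3}TV+\kappa^2(T+V)+K\kappa^{3/2}T\big)$$
samples. Dividing by $K$ proves the theorem.

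For Remark 3, a device exchanges $\tilde O(m^2)$ vectors per step, $\tilde O(\kappa)$ further scalars per epoch, and $\tilde O(m\kappa)$ vectors in Steps 2 and 3. ∎
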